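# Instance-Wise Optimal Regret for Linear Bandits with Arbitrary Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the regret of stochastic linear bandits instance by instance, without assuming finiteness, a gap, or curvature. Action sets are arbitrary compact sets, either fixed or drawn independently from an unknown distribution. For each loss vector $\ell$ and horizon $T$, we define a geometric quantity $\rho_T(\ell)$. One algorithm has regret $O(\rho_T(\ell)+1)$ at all $\ell$ simultaneously, up to factors polynomial in the dimension and in $\log T$. No algorithm improves on $\rho_T$ by more than a universal constant throughout a shrinking neighborhood of $\ell$. Every exponent of $T$ in $(0,1/2]$ occurs, and optimistic algorithms can be polynomially suboptimal. For a fixed action set, we also find the exact optimal coefficient of $\sqrt T$ at almost every $\ell$. The results build on the *scaled-up sampling* of Ito and Takemura, which replaces frequent small perturbations by rare large ones.

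## 1 Introduction

This paper studies stochastic linear bandits. In round $t$, a player receives an *action set* $\mathcal A_t\subseteq\mathbb R^d$, selects $a_t\in\mathcal A_t$, and observes $\langle\ell,a_t\rangle$ plus noise, where the *loss vector* $\ell$ is unknown. The *regret* at $\ell$ is
$$R_T(\ell)=\mathbf E\sum_{t=1}^T\Big(\langle\ell,a_t\rangle-\min_{a\in\mathcal A_t}\langle\ell,a\rangle\Big).$$

The worst-case regret is $\tilde\Theta(d\sqrt T)$ (Dani et al., 2008), but a given instance may be much easier. For a finite action set, the optimal regret is $(c^*+o(1))\log T$ with an explicit $c^*$ (Lattimore and Szepesvári, 2017). This extends to finitely many finite action sets (Hao et al., 2020; Tirinzoni et al., 2020).

Much less is known for infinite sets. Polytopes admit polylogarithmic regret (Dani et al., 2008). On spheres and ellipsoids the regret is of order $d\sqrt T$, with an undetermined constant (Rusmevichientong and Tsitsiklis, 2010; Zhang et al., 2025). Continuous contexts are usually treated under margin and diversity assumptions (Goldenshluger and Zeevi, 2013; Bastani et al., 2021). Zhao and Tan (2026) point out that the instance-optimal theory is confined to finite sets, and they study an infinite-action analogue of $c^*$ that supports logarithmic regret.

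The aim here is to answer the general question: *what is the optimal regret at a given instance when the action sets are arbitrary, and can one algorithm attain it at all instances?*

### 1.1 Contribution of this work

We answer this question up to $\mathrm{poly}(d,\log T)$ factors at every instance, in the local minimax sense. For fixed sets we also determine the $\sqrt T$ term exactly at almost every instance. Table 1 lists the quantities involved.

**Theorem 1 (informal).** *Algorithm 1, for a fixed set, has regret $O(d^2\log^2T\cdot(\rho_T(\ell)+1))$. Algorithm 2, for i.i.d. sets of unknown distribution, has regret $O(d^3\log^2T\cdot(\rho_T(\ell)+1))$. If $\rho_T(\ell)\ge50$, every algorithm has regret $\Omega(\rho_T(\ell'))$ at some $\ell'$ within distance $O(\rho_T(\ell)^{-1/2})$ of $\ell$. For a fixed set, every algorithm satisfies $\limsup_T R_T(\ell)/\sqrt T\ge c(\ell)$ for almost every $\ell$, and one algorithm satisfies $R_T(\ell)/\sqrt T\to c(\ell)$ for almost every $\ell$.*

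**Table 1: Quantities in the regret bounds.**

| Symbol | Description |
|---|---|
| $\Delta(a)$ | sub-optimality gap of action $a$ |
| $J(v)$ | loss per round from confusing $\ell+v$ with $\ell-v$ |
| $I(v,\lambda)$ | best net gain per round when information about $v$ is worth $\lambda$ per unit |
| $\rho_T(\ell)$ | local complexity, at most $2\sqrt T$ (Definition 1) |
| $c(\ell)$ | optimal coefficient of $\sqrt T$, at most $d-1$ (Definition 2) |

**Table 2: Instance-dependent regret bounds.**

| Work | Action sets | Regret | Optimality |
|---|---|---|---|
| Lattimore and Szepesvári (2017) | finite | $c^*\log T+o(\log T)$ | exact |
| Ito and Takemura (2023) | minimum gap $\Delta_{\min}>0$ | $\mathrm{poly}(d)\log T/\Delta_{\min}$ | |
| Zhang et al. (2025) | ellipsoids | $O(d\sqrt T)$ | up to constants |
| **This work** | arbitrary, i.i.d. | $\mathrm{poly}(d,\log T)(\rho_T+1)$ | up to $\mathrm{poly}(d,\log T)$ |
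| **This work** | arbitrary, fixed | $c(\ell)\sqrt T+o(\sqrt T)$ | exact, almost everywhere |

The results are new even for familiar sets. On the $L_p$ ball with $1<p<2$ and conjugate exponent $q$, the local rate at a coordinate vector is $T^{2/(q+2)}$. Near that vector, optimistic algorithms lose a polynomial factor. On the Euclidean ball with unit noise, the optimal regret is $(d-1+o(1))\sqrt T$.

The starting point is the scaled-up sampling of Ito and Takemura (2023). Given a reference point $z$ and a nearby point $x$, they play $z+\alpha(x-z)$ with probability $1/\alpha$, and $z$ otherwise. The expected loss is that of $x$, while the mean squared displacement from $z$ is $\alpha$ times larger. They use this near a vertex, where a positive gap guarantees a large $\alpha$, to obtain best-of-three-worlds bounds.

We show that the gain available from such dilations, optimized direction by direction, determines the regret even when there is no gap. Algorithm 1 plays the most informative dilation in each round. Its analysis is self-bounding: if the regret of a round were large compared with the information gained, its confidence set would contain a direction that proves a larger lower bound. The exact constant has the same interpretation. It equals $\sum_i\sqrt{\gamma_i}$, where $\gamma_i\in[0,1]$ measures how much cheaper information becomes in the $i$-th curved direction when probes are scaled up.

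### 1.2 Limitation of this work and future work

The factors $d^2\log^2T$ and $d^3\log^2T$ are probably not tight. For finite sets our bound does not recover the exact $c^*\log T$.

The lower bound at every instance is a local minimax statement. A pointwise one is impossible, because an algorithm can be tailored to a single $\ell$. At exact ties between actions, for example, the regret can be far below $\rho_T$.

The exact constant is proved for a fixed set, a known horizon, and Gaussian noise. We make no claim of computational efficiency or of robustness to adversarial losses.

## 2 Preliminary

### 2.1 Problem setup

The sets $\mathcal A_t$ are drawn independently from a distribution $\mathcal D$ on nonempty compact subsets of the Euclidean unit ball. The player knows $T\ge2$ but not $\mathcal D$. The feedback is $y_t=\langle\ell,a_t\rangle+\xi_t$, with independent $\xi_t\sim N(0,1)$. In the *fixed-set regime*, $\mathcal A_t=\mathcal A$ for a set $\mathcal A$ spanning $\mathbb R^d$. Ties are broken by a fixed measurable rule.

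We write $|v|$ for the Euclidean norm and $\|v\|_V^2=v^\top Vv$. The symbol $\mathbf E_t$ denotes expectation given rounds $1,\dots,t-1$. Distances between instances are measured by the seminorm
$$\|v\|_{\mathcal D}=\Big(\mathbf E_{A\sim\mathcal D}\max_{a\in A}\langle v,a\rangle^2\Big)^{1/2}.$$

### 2.2 Least squares

Define
$$V_t=\mathrm{Id}+\sum_{s<t}a_sa_s^\top,\qquad \hat\ell_t=V_t^{-1}\sum_{s<t}y_sa_s,\qquad \Lambda=2d\log(1+T),\qquad \beta=\sqrt{8\Lambda}.$$
Let $\mathcal G_t$ be the event $\|\hat\ell_t-\ell\|_{V_t}\le\beta$.

**Lemma 1 (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11).** *For any algorithm, $\sum_{t\le T}\|a_t\|_{V_t^{-1}}^2\le\Lambda$. If $|\ell|\le2\sqrt d$, then $\mathcal G_1,\dots,\mathcal G_T$ all hold with probability at least $1-1/T$.*

### 2.3 Local complexity

For a compact set $A$, let $h_A(\ell)=\min_{a\in A}\langle\ell,a\rangle$ and $\Delta_A^\ell(a)=\langle\ell,a\rangle-h_A(\ell)$. Define
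$$J_A^\ell(v)=2h_A(\ell)-h_A(\ell+v)-h_A(\ell-v),\qquad I_A^\ell(v,\lambda)=\max_{a\in A}\big\{\lambda\langle v,a\rangle^2-\Delta_A^\ell(a)\big\}.$$
The function $J_A^\ell$ is convex, even, and zero at the origin. Hence $0\le J_A^\ell(sv)\le sJ_A^\ell(v)$ for $s\in[0,1]$. Every $a\in A$ satisfies
$$\Delta_A^{\ell+v}(a)+\Delta_A^{\ell-v}(a)=2\Delta_A^\ell(a)+J_A^\ell(v).\tag{1}$$
We write $J(v)$ and $I(v,\lambda)$ for the averages over $A\sim\mathcal D$ at the true $\ell$, and $\Delta(a)$ for the true gap in the current set.

**Definition 1.** A pair $(\lambda,v)$ with $\lambda>0$ is a *witness* at $\ell$ if
$$J(v)\ge\max\{\lambda/T,\ I(v,\lambda)\}.$$
The *local complexity* $\rho_T(\ell)$ is the supremum of $\lambda$ over all witnesses, or $0$ if there is none.

Thus a witness is a confusion that costs $\lambda$ within the horizon, and that a regret budget of $\lambda$ cannot resolve before this cost is paid.

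**Lemma 2.** *For all $A,\ell,e,v$, all $a\in A$ and all $\lambda>0$:*

1. $\Delta_A^{\ell+e}(a)\le2\Delta_A^\ell(a)+J_A^\ell(e)$.
2. $J_A^{\ell+e}(v)\le J_A^\ell(e+v)+J_A^\ell(e-v)$.
3. $J_A^\ell(v)\le2\max_{a\in A}|\langle v,a\rangle|$, *and* $J(v)\le2/\lambda+I(v,\lambda)/2$.
4. *A witness satisfies $J(v)\le4/\lambda$, $\lambda\le2\sqrt T$, and $\lambda\|v\|_{\mathcal D}^2\le4/\lambda+2\|\ell\|_{\mathcal D}$.*

### 2.4 Second-order geometry

In the fixed-set regime, write $h=h_{\mathcal A}$. We use Alexandrov's theorem in the following form.

**Lemma 3 (see Rockafellar, 1999).** *For almost every $\ell$, the optimal action $a^*$ is unique and there is a matrix $H=H(\ell)\succeq0$ such that*
$$h(\ell+v)=h(\ell)+\langle v,a^*\rangle-\tfrac12v^\top Hv+o(|v|^2).\tag{2}$$
*Moreover, every optimal action $a(v)$ for $\ell+v$ satisfies $a(v)=a^*-Hv+o(|v|)$.*

We call such an $\ell\ne0$ *regular*. Homogeneity gives $H\ell=0$. Since $\Delta(a(v))=h(\ell+v)-h(\ell)-\langle v,a(v)\rangle$, we also have
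$$\Delta(a(v))=\tfrac12v^\top Hv+o(|v|^2).\tag{3}$$

**Definition 2.** A *design* is a finitely supported measure $\nu$ on $\mathcal A$ with $V_\nu=\sum_a\nu(a)aa^\top\succ0$. For regular $\ell$, let
$$c_\nu(\ell)=\sum_a\nu(a)\Delta(a)+\tfrac12\operatorname{tr}(HV_\nu^{-1}),\qquad c(\ell)=\inf_\nu c_\nu(\ell).$$

## 3 Algorithm

Both algorithms use the estimated gaps $\hat\Delta_t=\Delta_{\mathcal A_t}^{\hat\ell_t}$.

**Reference point $z_t$ and tolerance $\epsilon_t$.** The reference point $z_t$ is a minimizer of $\hat\Delta_t$. The tolerance is
$$\epsilon_t=\frac1T+\max_{\|v\|_{V_t}\le\beta}J_{\mathcal A_t}^{\hat\ell_t}(v).\tag{4}$$
Lemma 2(1), applied at $\hat\ell_t$, shows that on $\mathcal G_t$,
$$\Delta(a)\le2\hat\Delta_t(a)+\epsilon_t\qquad(a\in\mathcal A_t).\tag{5}$$

**Action $a_t$ for a fixed set (Algorithm 1).** For $a\in\mathcal A$, put
$$r_t(a)=\frac{\epsilon_t}{\epsilon_t+\hat\Delta_t(a)}.$$
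The point $z_t+r_t(a)(a-z_t)$ has estimated gap at most $\epsilon_t$, and $a$ is its dilation from $z_t$ by the factor $1/r_t(a)$. We select the most informative dilation,
$$u_t\in\arg\max_{a\in\mathcal A}\ r_t(a)\|a\|_{V_t^{-1}}^2.\tag{6}$$
We then play $u_t$ with probability $r_t(u_t)$, and $z_t$ otherwise.

**Action $a_t$ for random sets (Algorithm 2).** Here the best dilations may be available only in rare sets, so the budget must be shared across rounds. We replace the budget by a price:
$$\lambda_t=\frac1{4\Lambda}\sum_{s<t}\epsilon_s,\qquad a_t\in\arg\max_{a\in\mathcal A_t}\big\{\lambda_t\|a\|_{V_t^{-1}}^2-\hat\Delta_t(a)\big\}.\tag{7}$$
The bonus is quadratic in the action, whereas an optimistic bonus grows linearly. It therefore credits a distant probe with the extra information that scaling up provides.

**Computational complexity.** Steps (4), (6) and (7) are non-concave maximization problems, which we assume can be solved. Appendix B gives pseudocode.

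## 4 Analysis

### 4.1 Regret bounds for the proposed algorithms

**Theorem 2 (upper bounds at every instance).** *Let $|\ell|\le2\sqrt d$. In the fixed-set regime, Algorithm 1 satisfies*
$$R_T(\ell)=O\Big(\min\big\{d^2\log^2T\cdot(\rho_T(\ell)+1),\ d\sqrt T\log T\big\}\Big).$$
*For every $\mathcal D$, Algorithm 2 satisfies $R_T(\ell)=O(d^3\log^2T\cdot(\rho_T(\ell)+1))$. The constants are universal.*

**Theorem 3 (local lower bound).** *Let $\|\ell\|_{\mathcal D}\le1$ and $\rho_T(\ell)\ge50$. There are three loss vectors within $\|\cdot\|_{\mathcal D}$-distance $7/\sqrt{\rho_T(\ell)}$ of $\ell$ with the following property. For every algorithm, even one that knows $\mathcal D$ and the three vectors, one of them, say $\ell'$, satisfies*
$$R_T(\ell')\ge\tfrac1{200}\max\{\rho_T(\ell'),\rho_T(\ell)\}.$$

**Remark 1.** Both $\rho_T$ and $\|\cdot\|_{\mathcal D}$ are invariant under linear changes of coordinates. For a fixed set, John's theorem gives coordinates in which $|v|/\sqrt d\le\|v\|_{\mathcal D}\le|v|$. Theorem 2 then applies to all three vectors. For random sets with $\|\cdot\|_{\mathcal D}$ a norm and $|\ell|\le1$, it applies once $\rho_T(\ell)$ is large enough.

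**Theorem 4 (exact constant).** *Consider the fixed-set regime, and allow algorithms to depend on $T$.*

1. *For every algorithm, $\limsup_{T\to\infty}R_T(\ell)/\sqrt T\ge c(\ell)$ for almost every $\ell\in\mathbb R^d$.*
2. *There is an algorithm with $\lim_{T\to\infty}R_T(\ell)/\sqrt T=c(\ell)$ for almost every $\ell\in\mathbb R^d$.*
3. *Let $\ell$ be regular and $\mathcal Q=\{Q\succeq0: a^\top Qa\le\Delta(a)\text{ for all }a\in\mathcal A\}$. Then*
$$c(\ell)=\max_{Q\in\mathcal Q}\sum_{i=1}^d\sqrt{\gamma_i(Q)},$$
*where the $\gamma_i(Q)$ are the eigenvalues of $2H^{1/2}QH^{1/2}$. They lie in $[0,1]$, so $c(\ell)\le\operatorname{rank}H\le d-1$. For the Euclidean ball, $c(\ell)=d-1$.*

To interpret part 3, let $d=2$ and $a^*\neq0$, and take $w\perp a^*$ with $w^\top Hw>0$. Then
$$c(\ell)^2=2w^\top Hw\cdot\inf_{a:\langle w,a\rangle\neq0}\frac{\Delta(a)}{\langle w,a\rangle^2}.$$
By (3), the price $\Delta(a)/\langle w,a\rangle^2$ of an infinitesimal probe is $1/(2w^\top Hw)$. So $c(\ell)^2$ is exactly the ratio of the best scaled-up price to the infinitesimal one.

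**Corollary 5.** *The following hold, with constants independent of $T$ and $\delta$.*

1. *For a finite set with a unique optimum, $\rho_T\le7/\Delta_{\min}$.*
2. *Let $\mathcal A$ be the $L_p$ unit ball with $d\ge2$, $1<p\le2$ and $q=p/(p-1)$. Then $\rho_T(e_1)=\Theta(T^{2/(q+2)})$. If $|\ell-e_1|\le\delta\le1/4$, then $\rho_T(\ell)=O(T^{2/(q+2)}+\sqrt{T\delta^{q-2}})$.*
3. *On the same set with $p<2$, consider an algorithm with $\mathbf E\sum_t\Delta(a_t)^2\le\mathrm{polylog}(T)$ at $e_1$, such as OFUL (Abbasi-Yadkori et al., 2011). For each $T$, it has regret $\tilde\Omega(\sqrt T)$ at an instance where Algorithm 1 has regret $\tilde O(T^{1/4+1/(2q)})$.*
4. *Let the sets $\mathcal A_t$ be finite. Suppose the gap between the two best actions is at most $x$ with probability $O(x^\alpha)$, where $0<\alpha\le1$. If the optimal action satisfies $\mathbf E[a^*a^{*\top}]\succ0$, then $\rho_T=O(T^{(1-\alpha)/2})$.*

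Parts 1 and 4 recover familiar rates, up to logarithms, without telling the algorithm which assumption holds.

### 4.2 Proof sketch

Theorem 2 rests on two bounds that compare the tolerance with the information gained in the same round.

**Lemma 4.** *Suppose $\lambda>0$, $\tau\ge1/T$, and $J(v)\le\max\{\tau,I(v,\lambda)\}$ for all $v$. On $\mathcal G_t$, Algorithm 1 satisfies*
$$\epsilon_t\le2\tau+128\lambda\beta^2\,\mathbf E_t\|a_t\|_{V_t^{-1}}^2.$$

**Lemma 5.** *Let $\lambda=\rho_T(\ell)+1$ and $\bar\lambda=16d\beta^2\lambda$. On $\mathcal G_t\cap\{\lambda_t\ge\bar\lambda\}$, Algorithm 2 satisfies*
$$\mathbf E_t\epsilon_t\le3\lambda/T+2\lambda_t\,\mathbf E_t\|a_t\|_{V_t^{-1}}^2.$$

The lower bound uses a testing inequality.

**Lemma 6.** *For every algorithm, every $v$ and every $n\le T$,*
$$R_T(\ell+v)+R_T(\ell-v)\ge\frac{nJ(v)}2\exp\Big(-\mathbf E_\ell\sum_{t\le n}\langle v,a_t\rangle^2\Big).$$

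**Proof sketch of Theorem 2.** No witness has $\lambda>\rho_T$, which supplies the hypothesis of Lemma 4. Lemma 1 bounds the total information. For Algorithm 2, Lemma 5 shows that the price grows by only a constant factor in expectation after reaching $\bar\lambda$.

**Proof sketch of Theorem 3.** Lemma 6 turns a witness into three instances, one of which has large regret. If one of them has much larger complexity than the center, we move there and repeat. The steps shrink geometrically.

**Proof sketch of Theorem 4.** The upper bound uses $\sqrt T\,\nu(a)$ probes of each action $a$ and then commits. For the lower bound, we split the regret into the cost of distant actions, the spread of nearby actions, and the error of their mean. The first two terms pay for all useful information. The third is bounded below by the posterior variance.

Complete proofs appear in Appendices C–G.

## Appendix A. Related Work

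**Trading regret for information.** Randomizing between a greedy and an informative action is also the form of information-directed sampling (Russo and Van Roy, 2014; Kirschner et al., 2020, 2021). Algorithm 1 can be read as a member of that family, with the tolerance (4) as its gap estimate. Its probabilities resemble inverse gap weighting (Abe and Long, 1999).

The priced objective in $I$ and in (7) is related to the decision-estimation coefficient (Foster et al., 2021). Wagenmaker et al. (2021) use gap-weighted designs, and Wagenmaker and Foster (2023) study when the logarithmic asymptote is reached in finite time. Our contribution to this line is a complexity that is matched locally without any gap.

**Curved action sets.** Rusmevichientong and Tsitsiklis (2010) use forced exploration and a Gaussian-prior lower bound on the sphere. The proof of Theorem 4 refines both devices. Kirschner et al. (2020) exploit curvature in partial monitoring. For recent analyses of optimistic and randomized algorithms, see Abeille et al. (2025), Güçlü et al. (2026), and Ben Yahmed et al. (2026).

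**Local notions of optimality.** Measuring an instance by its hardest nearby alternatives follows Cai and Low (2015) and Zhu et al. (2016). The principle that superefficiency is confined to null sets goes back to Le Cam (1953).

## Appendix B. Pseudocode of the proposed algorithms

For $t=1,\dots,T$:

1. Receive $\mathcal A_t$. Compute $V_t$, $\hat\ell_t$, $z_t$, and the tolerance (4).
2. *Algorithm 1:* compute $u_t$ by (6), and set $a_t=u_t$ with probability $r_t(u_t)$ and $a_t=z_t$ otherwise. *Algorithm 2:* compute $\lambda_t$ and $a_t$ by (7).
3. Play $a_t$ and observe $y_t$.

## Appendix C. Proof of Lemma 2

Part 1 follows from (1), because gaps are nonnegative.

For part 2, let $a^*$ be optimal for $\ell$. Identity (1) at $\ell+e$ gives
$$J_A^{\ell+e}(v)\le\Delta_A^{\ell+e+v}(a^*)+\Delta_A^{\ell+e-v}(a^*).$$
Apply part 1 to each term.

For part 3, note that $h_A(\ell)-h_A(\ell\pm v)=\max_a\{\mp\langle v,a\rangle-\Delta_A^\ell(a)\}$. Hence
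$$J_A^\ell(v)\le\max_a\{2|\langle v,a\rangle|-2\Delta_A^\ell(a)\}.$$
This gives the first claim. The second follows from $2|x|\le2/\lambda+\lambda x^2/2$ and averaging over $A$.

For part 4, a witness has $I(v,\lambda)\le J(v)$, so part 3 yields $J(v)\le4/\lambda$. Together with $J(v)\ge\lambda/T$, this gives $\lambda\le2\sqrt T$. Finally,
$$\lambda\max_a\langle v,a\rangle^2\le I_A^\ell(v,\lambda)+2\max_a|\langle\ell,a\rangle|,$$
and averaging over $A$ proves the last claim. ∎

## Appendix D. Proof of Theorem 2

Throughout, $e=\hat\ell_t-\ell$. For $\lambda=\rho_T(\ell)+1$ there is no witness $(\lambda,v)$, so
$$J(v)\le\max\{\lambda/T,\ I(v,\lambda)\}\quad\text{for all }v.\tag{8}$$

**Proof of Lemma 4.** Let $v$ attain $D=\max\{J(v):\|v\|_{V_t}\le8\beta\}$. By convexity, $J\le D/4$ on the ellipsoid of radius $2\beta$, and $J(e)\le D/8$. Lemma 2(1,2) therefore gives
$$\epsilon_t\le1/T+D/2,\qquad\hat\Delta_t(a)\le2\Delta(a)+D/8.$$

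Put $g=r_t(u_t)\|u_t\|_{V_t^{-1}}^2$, so that $g\le\mathbf E_t\|a_t\|_{V_t^{-1}}^2$. If $\epsilon_t\le128\lambda\beta^2g$, we are done.

Otherwise, Cauchy–Schwarz and (6) show that every $a$ satisfies
$$\lambda\langle v,a\rangle^2\le\frac{64\lambda\beta^2g}{r_t(a)}\le\frac{\epsilon_t+\hat\Delta_t(a)}2\le\Delta(a)+\frac1{2T}+\frac{5D}{16}.$$
Thus $I(v,\lambda)\le1/(2T)+5D/16$. The hypothesis now gives $D\le\max\{\tau,8/(11T)\}=\tau$, and so $\epsilon_t\le2\tau$. ∎

**Regret of Algorithm 1.** We have $\mathbf E_t\hat\Delta_t(a_t)=r_t(u_t)\hat\Delta_t(u_t)\le\epsilon_t$. By (5), $\mathbf E_t\Delta(a_t)\le3\epsilon_t$ on $\mathcal G_t$. Gaps are at most $4\sqrt d$ and $\Pr(\mathcal G_t^c)\le1/T$. Lemmas 1 and 4 yield
$$R_T(\ell)\le6\tau T+384\lambda\beta^2\Lambda+4\sqrt d.$$
By (8), we may take $\lambda=\rho_T(\ell)+1$ and $\tau=\lambda/T$, which gives the first bound. By Lemma 2(3), we may also take $\lambda=\sqrt T/\Lambda$ and $\tau=4/\lambda$, which gives the second.

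**Proof of Lemma 5.** We first move a maximum outside an expectation. Let $\omega$ be uniform on the unit sphere. For $x\ne0$,
$$\mathbf E[\operatorname{sign}(\langle x,\omega\rangle)\,\omega]=\mathbf E|\omega_1|\cdot\frac x{|x|},\qquad \mathbf E|\omega_1|\ge\sqrt{\frac2{\pi d}}\ge\frac1{\sqrt{2d}}.$$
The function $J_A^\ell$ is convex, even, and nondecreasing along rays. Jensen's inequality therefore gives
$$\max_{\|v\|_{V_t}\le2\beta}J_A^\ell(v)\le\mathbf E_\omega J_A^\ell\big(\sqrt{8d}\,\beta V_t^{-1/2}\omega\big).$$

Let $v$ attain $D=\max\{J(v):\|v\|_{V_t}^2\le8d\beta^2\}$. The set $\mathcal A_t$ is independent of the past. Averaging the last display over it and using Lemma 2(2), we get $\mathbf E_t\epsilon_t\le1/T+2D$.

Since $\lambda_t\ge\bar\lambda$, we have $\lambda\langle v,a\rangle^2\le\frac12\lambda_t\|a\|_{V_t^{-1}}^2$. Lemma 2(1) gives $\Delta(a)\ge\frac12\hat\Delta_t(a)-\frac12J_{\mathcal A_t}^\ell(e)$. By (7) and $J(e)\le D$,
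$$I(v,\lambda)\le\tfrac12\mathbf E_t\big[\lambda_t\|a_t\|_{V_t^{-1}}^2-\hat\Delta_t(a_t)\big]+\tfrac12D\le\tfrac12\lambda_t\mathbf E_t\|a_t\|_{V_t^{-1}}^2+\tfrac12D.$$
Now (8) implies $D\le\lambda/T+\lambda_t\mathbf E_t\|a_t\|_{V_t^{-1}}^2$. As $\lambda\ge1$, the lemma follows. ∎

**Regret of Algorithm 2.** Lemma 2(3) gives $\epsilon_t\le3\beta$. We split $4\Lambda\lambda_{T+1}=\sum_t\epsilon_t$ into three groups of rounds.

- Rounds with $\lambda_t<\bar\lambda$ contribute at most $4\Lambda\bar\lambda+3\beta$.
- Rounds in which $\mathcal G_t$ fails contribute at most $3\beta$ in expectation.
- By Lemmas 1 and 5, the remaining rounds contribute at most $3\lambda+2\Lambda\mathbf E\lambda_{T+1}$ in expectation.

Rearranging gives $\mathbf E\lambda_{T+1}\le3\bar\lambda$.

The objective in (7) is nonnegative at $z_t$, so $\hat\Delta_t(a_t)\le\lambda_t\|a_t\|_{V_t^{-1}}^2$. When all $\mathcal G_t$ hold, (5) and Lemma 1 give
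$$\sum_t\Delta(a_t)\le2\Lambda\lambda_{T+1}+\sum_t\epsilon_t=6\Lambda\lambda_{T+1}.$$
Therefore $R_T(\ell)\le18\Lambda\bar\lambda+4\sqrt d=O(d^3\log^2T\cdot(\rho_T(\ell)+1))$. ∎

## Appendix E. Proof of Theorem 3

**Proof of Lemma 6.** Let $P_0$ and $P_\pm$ be the laws of the first $n$ rounds under $\ell$ and $\ell\pm v$. For Gaussian noise,
$$\sqrt{\frac{dP_+}{dP_0}\frac{dP_-}{dP_0}}=\exp\Big(-\frac12\sum_{t\le n}\langle v,a_t\rangle^2\Big).$$
Cauchy–Schwarz and Jensen's inequality give
$$\int\min(dP_+,dP_-)\ge\frac12\Big(\int\sqrt{dP_+dP_-}\Big)^2\ge\frac12\exp\Big(-\mathbf E_\ell\sum_{t\le n}\langle v,a_t\rangle^2\Big).$$

Given the past, the law of $(\mathcal A_t,a_t)$ does not depend on the loss vector. Hence $X^\pm=\sum_{t\le n}\mathbf E_t\Delta_{\mathcal A_t}^{\ell\pm v}(a_t)$ are the same functions of the history under all three laws. They are nonnegative, and (1) gives $X^++X^-\ge nJ(v)$. Thus
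$$R_T(\ell+v)+R_T(\ell-v)\ge\int X^+dP_++\int X^-dP_-\ge nJ(v)\int\min(dP_+,dP_-).\qquad∎$$

**One witness.** Let $(\lambda,v)$ be a witness at $\ell$ with $\lambda\ge4$, and put $n=\lfloor\lambda/J(v)\rfloor$. By Lemma 2(4) and Definition 1, $1\le n\le T$ and $\lambda/2\le nJ(v)\le\lambda$. The definition of $I$ gives
$$\lambda\,\mathbf E_\ell\sum_{t\le n}\langle v,a_t\rangle^2\le nI(v,\lambda)+R_T(\ell)\le\lambda+R_T(\ell).$$
If $R_T(\ell)\le\lambda/25$, Lemma 6 shows that one of $R_T(\ell\pm v)$ is at least $\lambda e^{-1.04}/8\ge\lambda/25$. In all cases,
$$\max\{R_T(\ell-v),R_T(\ell),R_T(\ell+v)\}\ge\lambda/25.\tag{9}$$

**Moving the center.** Set $\ell_0=\ell$. Given $\ell_k$, write $\rho_k=\rho_T(\ell_k)$ and choose a witness $(\lambda^{(k)},v_k)$ at $\ell_k$ with $\lambda^{(k)}\ge\rho_k/2$. If one of $\ell_k\pm v_k$ has complexity greater than $4\rho_k$, call it $\ell_{k+1}$. Otherwise stop. The process ends because $\rho_k\ge4^k\rho_0$ and $\rho_T\le2\sqrt T$.

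As long as $\|\ell_k\|_{\mathcal D}\le2$, Lemma 2(4) gives $\|v_k\|_{\mathcal D}^2\le5/\lambda^{(k)}\le10/\rho_k$. Consequently
$$\sum_{j\le k}\|v_j\|_{\mathcal D}\le2\sqrt{10/\rho_0}\le7/\sqrt{\rho_0}<1.$$
By induction, these bounds hold at every step.

At the last step, the three vectors $\ell_k$ and $\ell_k\pm v_k$ lie in the required neighborhood and have complexity at most $4\rho_k$. By (9), one of them has regret at least $\rho_k/50$. Since $\rho_k\ge\rho_0$, the theorem follows. ∎

## Appendix F. Proof of Theorem 4

### F.1 Part 3

For $Q,H\succeq0$, define the continuous function $F(Q,H)=\operatorname{tr}\big[(2H^{1/2}QH^{1/2})^{1/2}\big]$. It satisfies the standard identity
$$F(Q,H)=\inf_{V\succ0}\big\{\operatorname{tr}(QV)+\tfrac12\operatorname{tr}(HV^{-1})\big\}.\tag{10}$$
Indeed, $F/\sqrt2$ is the nuclear norm of $(Q^{1/2}V^{1/2})(V^{-1/2}H^{1/2})$. Cauchy–Schwarz and AM–GM then give "$\le$". For $Q,H\succ0$, equality holds at the positive solution of $2VQV=H$. The general case follows by adding $\eta\,\mathrm{Id}$ to both matrices and letting $\eta\to0$.

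If $Q\in\mathcal Q$, every design has $\sum_a\nu(a)\Delta(a)\ge\operatorname{tr}(QV_\nu)$. Hence $c(\ell)\ge F(Q,H)$.

For the converse, let $\mathcal C$ be the convex cone generated by the pairs $(aa^\top,\Delta(a))$. It is disjoint from the open convex set
$$\mathcal O=\{(V,s):V\succ0,\ s+\tfrac12\operatorname{tr}(HV^{-1})<c(\ell)\}.$$
So some functional $\mu s-\operatorname{tr}(QV)$, with $Q$ symmetric, is nonnegative on $\mathcal C$ and negative on $\mathcal O$.

Letting $s\to-\infty$ shows $\mu\ge0$. If $\mu=0$, the two conditions contradict each other at any $V_\nu\succ0$. We may thus take $\mu=1$. Then $a^\top Qa\le\Delta(a)$ on $\mathcal A$, and
$$\operatorname{tr}(QV)+\tfrac12\operatorname{tr}(HV^{-1})\ge c(\ell)\quad\text{for all }V\succ0.$$
Taking $V=\mathrm{Id}+\tau xx^\top$ with $\tau\to\infty$ shows $Q\succeq0$. So $Q\in\mathcal Q$, and (10) gives $F(Q,H)\ge c(\ell)$.

Every $Q\in\mathcal Q$ has $Qa^*=0$. Substituting $a=a(v)$ in the constraint, and using Lemma 3 and (3), gives $HQH\preceq H/2$. That is,
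$$2H^{1/2}QH^{1/2}\preceq\mathrm{Id}.\tag{11}$$

For the ball, $H=\Pi/|\ell|$, where $\Pi$ projects onto $\ell^\perp$. Also $\Delta(a)=|\ell|(1-\langle a,a^*\rangle)\ge|\ell|\,|\Pi a|^2/2$. Thus $Q=|\ell|\Pi/2$ is feasible, and it gives $c(\ell)=d-1$. ∎

### F.2 Part 2

Enumerate as $\nu_1,\nu_2,\dots$ the designs with rational weights on a countable dense subset of $\mathcal A$. By continuity, $c=\inf_jc_{\nu_j}$. The map $H$ is measurable, being a limit of second differences. Hence $c$ and all $c_{\nu_j}$ are measurable.

For fixed $m$, consider the following algorithm, truncated at round $T$.

1. Play each of $d$ fixed linearly independent actions $\lceil T^{1/4}\rceil$ times. The least-squares estimate $\tilde\ell$ is regular almost surely.
2. Choose $j\le m$ minimizing $c_{\nu_j}(\tilde\ell)$. Play each action $a$ in the support of $\nu_j$ exactly $\lceil\sqrt T\nu_j(a)\rceil$ times.
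3. Commit to an optimal action for the unregularized least-squares estimate from step 2 alone.

Fix a regular $\ell$. Step 1 costs $o(\sqrt T)$. Given $j$, the error $v$ in step 3 is a centered Gaussian with $\sqrt T\operatorname{Cov}(v)\to V_{\nu_j}^{-1}$. By (3) and the boundedness of gaps, $\Delta(a(v))\le C_\ell|v|^2$ for all $v$. Dominated convergence shows that the regret given $j$, divided by $\sqrt T$, tends to $c_{\nu_j}(\ell)$.

A measurable function is approximately continuous almost everywhere. So for almost every $\ell$, we have $c_{\nu_j}(\tilde\ell)\to c_{\nu_j}(\ell)$ in probability for all $j$. The regret $R_T^{(m)}$ of this algorithm therefore satisfies
$$R_T^{(m)}(\ell)/\sqrt T\to c^{(m)}(\ell):=\min_{j\le m}c_{\nu_j}(\ell)\quad\text{almost everywhere.}$$

By Egorov's theorem, there are $T_1<T_2<\cdots$ such that
$$\sup_{T\ge T_m}\big|R_T^{(m)}(\ell)/\sqrt T-c^{(m)}(\ell)\big|\le1/m$$
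for all $|\ell|\le m$ outside a set of measure $2^{-m}$. Use the $m$-th algorithm when $T_m\le T<T_{m+1}$. Since $c^{(m)}\downarrow c$, the Borel–Cantelli lemma finishes the proof. ∎

### F.3 Part 1

Suppose the claim fails. Then for some $b>0$ and $T_0$, the set
$$E=\{\ell\text{ regular}: c(\ell)>b,\ R_T(\ell)\le b\sqrt T\text{ for all }T\ge T_0\}$$
has positive measure. The vectors for which $0$ is an optimal action form a convex set. Its boundary is null, and in its interior $H=0$ and so $c=0$. We can therefore pick a density point $\ell\in E$ with $a^*\ne0$.

Let $Q\in\mathcal Q$ be optimal at $\ell$. Fix $\eta\in(0,1)$ and $s,M>0$, and put $H_\eta=H+\eta\,\mathrm{Id}$.

**Step 1: lower bounds on gaps.** Choose $\delta_0$ so that the remainder in (2) is at most $\eta|u|^2/4$ in absolute value for increments $|u|\le\delta_0$. For $a\in\mathcal A$, write $x=a-a^*+Hv$. If $|v|,|w|\le\delta_0/2$, then
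$$\Delta^{\ell+v}(a)\ge h(\ell+v+w)-h(\ell+v)-\langle w,a\rangle\ge-\langle w,x\rangle-\tfrac12w^\top H_\eta w-\eta|v|^2.$$
Call $a$ *near* if $|a-a^*|\le\eta\delta_0/4$, and *far* otherwise. For near $a$ and small $v$, the choice $w=-H_\eta^{-1}x$ is allowed. It gives
$$\Delta^{\ell+v}(a)\ge\tfrac12\|a-a^*+Hv\|_{H_\eta^{-1}}^2-\eta|v|^2.$$
By compactness and the uniqueness of $a^*$, the gaps $\Delta^\ell(a)$ of far actions are bounded away from zero. For far $a$ and small $v$, we thus have $\Delta^{\ell+v}(a)\ge(1-\eta)\Delta^\ell(a)$.

**Step 2: decomposition of the regret.** Draw $v\sim N(0,s^2T^{-1/2}\mathrm{Id})$ and run the algorithm on $\ell+v$. Let $X=\sum_t\Delta^{\ell+v}(a_t)$. Let $G$ be the event that $\ell+v\in E$ and $|v|\le T^{-1/8}$. As $\ell$ is a density point, $\Pr(G)\to1$. Also $\mathbf E[X1_G]\le b\sqrt T$ for $T\ge T_0$.

Let $n$ be the number of rounds with a near action, and let $\bar a$ be the mean of those actions, with $\bar a=a^*$ if $n=0$. On $G$, for large $T$, Step 1 gives
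$$X+\eta T|v|^2\ge(1-\eta)\sum_{\rm far}\Delta^\ell(a_t)+\frac12\sum_{\rm near}\|a_t-\bar a\|_{H_\eta^{-1}}^2+\frac n2\|\bar a-a^*+Hv\|_{H_\eta^{-1}}^2.\tag{12}$$
Define
$$W=\sum_{\rm far}a_ta_t^\top+\sum_{\rm near}(a_t-\bar a)(a_t-\bar a)^\top,\qquad Y=\frac{\sqrt T}2\|\bar a-a^*+Hv\|_{H_\eta^{-1}}^2.$$
By Markov's inequality, each term on the right of (12) is $O_P(\sqrt T)$. Hence $\operatorname{tr}W=O_P(\sqrt T)$, while $n/T\to1$ and $\bar a\to a^*$ in probability.

By (11), $Q\preceq(\frac12+\eta\|Q\|)H_\eta^{-1}$. Put $\kappa=\min\{1-\eta,\ 1/(1+2\eta\|Q\|)\}$. On $G\cap\{n\ge(1-\eta)T\}$, inequality (12) and $Q\in\mathcal Q$ imply
$$X/\sqrt T+\eta\sqrt T|v|^2\ge\kappa\big(\operatorname{tr}(QW)/\sqrt T+\min\{Y,M\}\big).\tag{13}$$

**Step 3: the posterior.** Given the observations, $T^{1/4}v$ is Gaussian with precision matrix
$$P=s^{-2}\mathrm{Id}+T^{-1/2}\sum_ta_ta_t^\top=s^{-2}\mathrm{Id}+T^{-1/2}(W+n\bar a\bar a^\top).$$
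Let $H'=HH_\eta^{-1}H$ and $Y_0=\frac12Z^\top H'Z$, where $Z\sim N(0,P^{-1})$. Anderson's inequality (1955) says that shifting a centered Gaussian cannot increase the probability of a symmetric convex set. So $Y$ stochastically dominates $Y_0$, given the observations.

We have $\min\{y,M\}\ge y-y^2/M$ for $y\ge0$, and $P^{-1}\preceq s^2\mathrm{Id}$. It follows that
$$\mathbf E\min\{Y,M\}\ge\tfrac12\mathbf E\operatorname{tr}(H'P^{-1})-C/M,\tag{14}$$
where $C$ does not depend on $T$ or $M$.

**Step 4: conclusion.** Let $\bar\Pi$ project onto $\bar a^\perp$, and put $\bar Q=\bar\Pi Q\bar\Pi$. Since $\bar a\to a^*\ne0$ and $Qa^*=0$, we have $\bar Q\to Q$ in probability. Since $\bar Q\bar a=0$ and $\operatorname{tr}W=O_P(\sqrt T)$,
$$\operatorname{tr}(\bar QP)=s^{-2}\operatorname{tr}Q+\operatorname{tr}(QW)/\sqrt T+o_P(1).$$
Apply (10) to $\bar Q$ and $H'$ with $V=P$. With probability tending to one,
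$$\operatorname{tr}(QW)/\sqrt T+\tfrac12\operatorname{tr}(H'P^{-1})\ge F(Q,H')-s^{-2}\operatorname{tr}Q-\eta.\tag{15}$$

Let $G'$ be the event that $G$, the bound $n\ge(1-\eta)T$, and (15) all hold. Then $\Pr(G')\to1$, so restricting $\min\{Y,M\}$ to $G'$ changes its expectation by $o(1)$. Integrate (13) over $G'$, apply (14) and (15), and let $T\to\infty$. This gives
$$b+\eta ds^2\ge\kappa\big(F(Q,H')-s^{-2}\operatorname{tr}Q-\eta-C/M\big).$$
Now let $M\to\infty$, then $\eta\to0$, and then $s\to\infty$. Since $H'\to H$ and $\kappa\to1$, we obtain $b\ge F(Q,H)=c(\ell)$. This contradicts $\ell\in E$. ∎

## Appendix G. Proof of Corollary 5

**Part 1.** A witness has $J(v)>0$. By (1), $a^*$ is not optimal for one of $\ell\pm v$. So some $a\ne a^*$ has $|\langle v,a-a^*\rangle|>\Delta(a)$. Since $I(v,\lambda)\le4/\lambda$, both $\langle v,a\rangle^2$ and $\langle v,a^*\rangle^2$ are at most $(\Delta(a)+4/\lambda)/\lambda$. Thus $x=\lambda\Delta(a)$ satisfies $x^2\le4x+16$, which gives $x\le7$.

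**Part 2.** Here $h=-\|\cdot\|_q$. Direct differentiation shows that the Hessian of $\|y\|_q$ has norm $O(|y-e_1|^{q-2})$ for $|y-e_1|\le1/2$. By Lemma 2(4), a witness with large $\lambda$ has $|v|=O(\lambda^{-1/2})$. Therefore
$$\lambda\le TJ(v)=O\big(T(\delta+|v|)^{q-2}|v|^2\big)=O\big(T\delta^{q-2}/\lambda+T\lambda^{-q/2}\big).$$
This proves the upper bound.

At $\ell=e_1$, we have $\Delta(a)\ge|\langle e_2,a\rangle|^p/p\ge\langle e_2,a\rangle^2/2$. For $v=se_2$ and $\lambda=1/(2s^2)$, it follows that $I(v,\lambda)=0$. Also $J(v)=2(1+s^q)^{1/q}-2=\Theta(s^q)$ for $s\le1$. The pair is a witness when $s$ is a suitable constant multiple of $T^{-1/(q+2)}$, which proves the lower bound.

**Part 3.** Suppose $\mathbf E\sum_t\Delta(a_t)^2\le L$ at $e_1$, with $L\ge1$. For OFUL this holds with polylogarithmic $L$ by Lemma 1, since $\Delta(a_t)\le2\beta\|a_t\|_{V_t^{-1}}$ on $\mathcal G_t$.

We have $\langle e_2,a\rangle^2\le4\Delta(a)^{2/p}$. Hölder's inequality gives $\mathbf E\sum_t\langle e_2,a_t\rangle^2\le4L^{1/p}T^{1/q}$. Take $v=se_2$ with $s^{-2}=4L^{1/p}T^{1/q}$.

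Lemma 6 with $n=T$ shows that the regret at one of $e_1\pm v$ is $\Omega(Ts^q)=\Omega(L^{-(q-1)/2}\sqrt T)$. At both instances, part 2 gives $\rho_T=O(T^{1/4+1/(2q)})$, and Theorem 2 applies.

**Part 4.** We have $J_A^\ell(v)\le2|v|$. Moreover, $J_A^\ell(v)=0$ when the gap between the two best actions exceeds $2|v|$. Hence $J(v)=O(|v|^{1+\alpha})$. Also $I(v,\lambda)\ge\lambda\mathbf E\langle v,a^*\rangle^2=\Omega(\lambda|v|^2)$. Every witness therefore satisfies
$$\lambda=O\big(\min\{T|v|^{1+\alpha},\ |v|^{\alpha-1}\}\big)=O(T^{(1-\alpha)/2}).\qquad∎$$
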